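\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\dl}{{\mathtt l}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Par}{\mathsf{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\step}[1]{\smallskip\noindent{\em #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{Asymptotically Tight Rate-Distortion Bounds for Individual LDGM Codes
of Large Odd Degree or Low Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kudekar and Urbanke showed that a low-density generator-matrix code with bounded
generator degrees cannot compress a binary symmetric source at the Shannon
limit. We determine the size of the loss in two asymptotic regimes. In the
first, the distortion is fixed and the average generator degree is at most
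$\dl$, where $\dl$ is odd and tends to infinity. We find the first two terms of
the smallest possible excess rate. The second term includes the cost of the
overlaps between generators, which no code can avoid. In the second regime the
rate $R$ is small. Every code of average generator degree $L'$ then has
distortion at least $\frac12-\frac12\Par(RL')\sqrt R-O(R^{5/6})$, where $\Par$
is given by the Parisi formula and is strictly below Shannon's constant
$\sqrt{2\ln2}$. Both bounds hold for each individual code, of any blocklength
and with any encoder. Under optimal encoding, suitable generator-regular codes
attain both up to the error terms.
\end{abstract}

\section{Introduction}
Let the source word $S$ be uniform on $\GF^m$. A low-density generator-matrix
(LDGM) code is specified by a sparse binary $n\times m$ matrix $G$, and its rate
is $R=n/m\in(0,1]$. An encoder, possibly randomized, turns $S$ into an index
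word $W\in\GF^n$. The reconstruction is $WG$ and the distortion is
$\frac1m\E|S+WG|$, where $|\cdot|$ is the Hamming weight.

The rows of $G$ are the {\em generators}, the columns are the {\em checks}, and
the degree of either is its weight. We write $L(x)=\sum_jL_jx^j$, where $L_j$ is
the fraction of generators of degree $j$. The average generator degree is
$L'=L'(1)$, so the average check degree is $RL'$. Further, $\bar p=1-p$, $h$ is
the binary entropy in bits, and $\KL$ is the binary divergence in nats.

By Shannon's theorem, distortion $D$ requires $R\ge1-h(D)$. We ask how much more
is required when the generator degree is limited but the matrix is otherwise
arbitrary. Whenever we claim that a good code exists, the encoder picks a
nearest codeword. We do not consider its complexity.

\section{Review}
Much of the work on LDGM quantizers concerns random ensembles. Murayama and
Okada \cite{MO} estimated their distortion by the replica method. Martinian and
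Wainwright \cite{MW} bounded it from above by the second moment method, and
Dimakis, Wainwright, and Ramchandran \cite{DWR} bounded it from below. Kudekar
and Urbanke \cite{KU} proved a lower bound for every code with a given $L(x)$.
In the regular case their main theorem takes the following form.

\begin{theorem}[Kudekar, Urbanke \cite{KU}]\label{the:ku}
Let $L(x)=x^\dl$ and $R\ge1/\dl$. Put $a(p)=p^\dl/(p^\dl+\bar p^\dl)$ and let
$p\in[0,\frac12)$ solve $R(1-h(a(p)))=1-h(p)$. Then the distortion is at least
$p-R\,\dl\,a(p)$.
\end{theorem}

For fixed $D$ and $\dl\to\infty$, this gives an excess rate of order
$(D/\bar D)^\dl$. For fixed check degree $R\dl\ge1$ and $R\to0$, the quantity
$a(p)$ vanishes faster than any power of $R$. The bound then has the same
expansion as Shannon's, $1-2D\le(1+o(1))\sqrt{2R\ln2}$.

A closely related counting problem arises in the study of the minimum distance
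of LDPC codes. Iceland and Samorodnitsky \cite{IS} bounded the number of
low-weight cosets of a code spanned by sparse vectors. Shangguan and Yang
\cite{SY} sharpened their estimate by means of the coset-weight generating
function. For general degrees their gain is again of order $(D/\bar D)^\dl$ per
generator. They do better for degrees three and four, and they conjecture that
generators with disjoint supports are extremal for their problem.

For random graphs and hypergraphs of large degree, Dembo, Montanari, and Sen
\cite{DMS} and Sen \cite{Sen} expressed the optimum of Max-Cut and Max-XORSAT
through the ground state energy of a mean-field spin glass. The latter result
gives the low-rate distortion of {\em random} check-regular LDGM codes. Recently
Chen, Ho, and Issa \cite{CHI} proved that the free energy of a Gaussian Ising
spin glass without external field is concave in its covariance.

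\subsection{Outline}
The gap in Theorem~\ref{the:ku} comes from the fact that each generator produces
close pairs of codewords. Our bounds also take into account that the generators
have to share checks.

In Section~\ref{sec:overlaps} the distortion is fixed and the degree is large
and odd. We show that cutting a check in two can only increase the suitably
normalized generating function of \cite{SY}. This lets us detach the irregular
parts of an arbitrary matrix. On the remainder we count the error patterns that
cannot be improved by flipping one or two generators, a device borrowed from
random satisfiability \cite{KKKS}. A second moment argument shows that the
resulting bound is attained.

In Section~\ref{sec:sym} the rate is small. We replace the source bits by
Gaussian variables and use the concavity of \cite{CHI} to compare an arbitrary
code with a mean-field model. Section~\ref{sec:open} shows that the stronger
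bound conjectured in \cite{KU} is false, and lists what our results do not
cover.

\section{Bound Via Overlaps}\label{sec:overlaps}
Let $\eps_j(p)$ be the error probability of the repetition code of length $j$ on
a binary symmetric channel with crossover probability $p$, with ties counted as
one half.

\begin{theorem}[Bound Via Overlaps]\label{the:overlaps}
Fix $D\in(0,\frac12)$ and $\eta>0$. Put $R_0=1-h(D)$ and
\[
\hat R_\dl(D)=R_0+\frac{R_0}{\ln2}\,\eps_\dl(D)
+\frac{\bar DR_0^2}{4\ln2}\,\eps_\dl'(D)^2 .
\]
The following holds for all sufficiently large odd $\dl$.

(a) Every LDGM code with $L'\le\dl$ and distortion at most $D$, of any
blocklength and with any encoder, has
$R\ge\hat R_\dl(D)-\eta\,\eps_\dl'(D)^2$.

(b) Some LDGM code with $L(x)=x^\dl$ has distortion at most $D$ and
$R\le\hat R_\dl(D)+\eta\,\eps_\dl'(D)^2$.
\end{theorem}

Discussion: (i) Let $B=2\sqrt{D\bar D}$. The two corrections to $R_0$ are of
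order $B^\dl/\sqrt\dl$ and $\dl B^{2\dl}$. Since $B>D/\bar D$, the true gap is
exponentially larger than the one in Theorem~\ref{the:ku}.
(ii) The first correction already follows if one treats the generators as
disjoint repetition codes, as Step~1 below permits. That argument gives the
second correction with $D\bar D/2$ in place of $\bar D/4$, so it is not tight.
The work in part (a) is to show that {\em every} matrix pays the difference.

\begin{example}[Rate Near One Half]
For $D=0.11$, the gap of Theorem~\ref{the:ku} decays roughly like $0.124^\dl$.
The gap of the best code of odd degree $\dl$ decays roughly like $0.626^\dl$.
\end{example}

{\em Proof of Theorem~\ref{the:overlaps}(a).}
For $p\in(0,\frac12)$ and even $j$ let $t_j=\binom j{j/2}(p\bar p)^{j/2}$. We
abbreviate
\[
\theta=1-2p,\quad B=2\sqrt{p\bar p},\quad \eps=\eps_\dl(p),\quad
\tau=t_{\dl-1},\quad \kappa=\eps_\dl'(p)^2=\dl^2\tau^2,\quad
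J=\lfloor\dl^{1/3}\rfloor .
\]
Both $\eps$ and $\tau$ are of order $B^\dl/\sqrt\dl$, so $\eps^2=o(\kappa)$.
Asymptotic statements refer to $\dl\to\infty$. They are uniform in the code, and
in $p$ on compact subsets of $(0,\frac12)$.

\step{Step 1: Splitting a check.} Define
\[
Z(G)=\sum_{s\in\GF^m}\max_{w}\;p^{|s+wG|}\,\bar p^{\,m-|s+wG|}.
\]
If the distortion is at most $D$, Jensen's inequality gives
$2^{-m}Z(G)\ge(p^D\bar p^{\bar D})^m$, that is,
\begin{equation}\label{equ:jensen}
\tfrac1m\ln Z(G)\ge R_0\ln2-\KL(D\|p).
\end{equation}

Replacing a nonzero column $c$ by two columns $c',c''$ with $c'+c''=c$ does not
decrease $Z$. To see this, fix the coordinates of $s$ on the other columns, and
let $\varrho(w)$ be the product of their factors. For $b\in\GF$ let $w^b$
maximize $\varrho$ subject to $wc=b$. Before the replacement, the maximum is
always attained at $w^0$ or $w^1$. Exactly one of $c',c''$ distinguishes these
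two words. If after the replacement we restrict the maximum to $\{w^0,w^1\}$ and
sum over the two new coordinates, we therefore recover the old contribution.

Consequently $Z(G)\le Z(G')Z(G'')$ whenever the rows of $G$ are partitioned into
$G'$ and $G''$. A single row of weight $j$ has $Z=2(1-\eps_j(p))$.

We also need a probabilistic description of $Z$. Under $\prob_p$, let $z$ have
independent Bernoulli$(p)$ coordinates. The function
$\|z\|=\sum_{a\ge1}(1+3^{-a})z_a$ is injective and refines the order by weight.
Say that a nonzero word $c$ {\em improves} $z$ if $\|z+c\|<\|z\|$. This event is
increasing in $z$, depends only on the coordinates in the support of $c$, and
has probability $\eps_{|c|}(p)\le B^{|c|}$. Grouping the words $s$ into cosets,
we get
\begin{equation}\label{equ:leader}
Z(G)=2^{\mathrm{rank}\,G}\;\prob_p\{\text{no codeword improves }z\}.
\end{equation}

\step{Step 2: Two generators.} Let $Z_j$ be the value of $Z$ for two rows of
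weight $\dl$ with {\em overlap} $j$, that is, with $j$ common positions. Put
$\phi_j=(Z_0-Z_j)/4$. By Step~1, $\phi_j$ is nondecreasing in $j$. Let $A_i$ be
the event that row $i$ improves $z$. Let $A_{12}$ be the event that the sum of
the rows improves $z$ but neither row does. For $j<\dl$, (\ref{equ:leader})
gives
\begin{equation}\label{equ:phi}
\phi_j=\prob_p(A_{12})-\Cov(A_1,A_2),
\end{equation}
where events are identified with their indicators.

Take $j=1$. Changing the common bit changes the conditional probability of $A_i$
by $\tau$, so the covariance is $p\bar p\tau^2$. The event $A_{12}$ requires the
common bit to be $0$ and both private parts to be balanced. Given this, it has
probability $\frac12$. Hence
\begin{equation}\label{equ:phione}
\phi_1=\tfrac12\bar p\tau^2-p\bar p\tau^2=\tfrac12\bar p\theta\tau^2.
\end{equation}

We claim that larger overlaps are no cheaper per position:
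\begin{equation}\label{equ:incr}
\phi_j-\phi_{j-1}\ge(1-o(1))B^{-2(j-1)}\phi_1\qquad(1\le j\le J).
\end{equation}
Split one common column, and let $\varrho(w)$, $w\in\GF^2$, be as in Step~1.
Without that column all codewords have even weight. A non-maximal value of
$\varrho$ is therefore at most $(p/\bar p)^2\max\varrho$. Call $w$ {\em paired}
if both $w$ and $w+(1,1)$ maximize $\varrho$. If a paired word exists, the
contributions to $Z$, in units of $\max\varrho$, are as follows.
\[
\begin{array}{c|c|c|c|c}
\text{maximizers}&\text{paired words}&\text{before}&\text{after}&\text{gain}\\
\hline
4&4&2\bar p&4\bar p^2&2\bar p\theta\\
3&2&2\bar p&\ge3\bar p^2+p\bar p&\ge\bar p\theta\\
2&2&1&\ge2\bar p&\ge\theta
\end{array}
\]
In all other cases the gain is nonnegative by Step~1. So the gain is always at
least $\frac12\bar p\theta\sum_{w\text{ paired}}\varrho(w)$. Summing over the
remaining coordinates of $s$ and using the symmetry between the four words $w$,
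we obtain
\[
\phi_j-\phi_{j-1}\ge\tfrac12\bar p\theta\;\prob_p\{X+X'=0,\ Y\ge|X|\}.
\]
Here $X$, $X'$, and $Y$ are the sums of $(-1)^{z_a}$ over the two private parts
and over the other $j-1$ common positions. All three have the parity of $j-1$.
For $x$ of this parity with $|x|<j\le J$, Stirling's formula gives
\[
\prob_p\{X=x,\,X'=-x\}=\binom{\dl-j}{\frac{\dl-j+x}2}^2(p\bar p)^{\dl-j}
=(1+o(1))B^{-2(j-1)}\tau^2 .
\]
There are $(Y+1)_+$ such $x$ with $|x|\le Y$, and $\E(Y+1)_+\ge1$. This proves
(\ref{equ:incr}). In particular, $\phi_j\ge(1-o(1))j\phi_1$ for $j\le J$, and
$\phi_J\ge2\dl^2\phi_1$ for large $\dl$.

\step{Step 3: Tame matrices.} Call a matrix {\em tame} if its rows have weight
$\dl$, its overlaps $o_{ii'}$ are at most $J$, and its column weights are at
most $\dl^4$. Let $\mathcal M(G)$ be the set of words that are improved by no
row and by no sum of two rows. We show that a tame matrix with $n$ rows
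satisfies
\begin{equation}\label{equ:expansion}
\ln\prob_p(\mathcal M(G))=-n\eps-\sum_{i<i'}\phi_{o_{ii'}}+O(n\eps^2).
\end{equation}
The argument iterates the proof of the Lov\'asz local lemma; see \cite{MNPS} for
expansions of this kind.

The {\em bad} events are the $A_i$ and, for overlapping rows, the $A_{ii'}$. A
word lies in $\mathcal M(G)$ exactly when no bad event occurs. Two events are
{\em adjacent} if the supports of their rows meet. There are at most
$n\dl^{O(1)}$ bad events, and each is adjacent to at most $d=\dl^{O(1)}$ of
them.

A bad event forces $z$ to have at least $\dl/2-J$ ones on each of its rows. For
$A_{ii'}$, let $X,X',Y$ be the sums over the private parts and the whole common
part. Then $X\le-X'\le Y\le J$, which gives the claim. If each of $t\le3$ rows
carries this many ones, then each carries at least $\dl/2-3J$ ones outside the
others. By independence and the Chernoff bound, this has probability at most
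$\rho^t$, where
\[
\rho=B^\dl(\bar p/p)^{3J}=\eps^{1-o(1)}.
\]
Also $A_{ii'}$ is disjoint from $A_i$ and $A_{i'}$. Hence any $t\le3$ distinct
bad events occur together with probability at most $\rho^t$. Moreover, the
covariance of $A_{ii'}$ with any other bad event is $O(\rho^3)$.

For a family $\mathcal F$ of bad events, let $\prob_{\mathcal F}$ be $\prob_p$
conditioned on none of them occurring. Let $F$ be an intersection of at most
three bad events, let $\mathcal N$ consist of the members of $\mathcal F$
adjacent to one of them, and put $\mathcal F'=\mathcal F\setminus\mathcal N$.
Then
\begin{equation}\label{equ:lll}
\prob_{\mathcal F}(F)=
\frac{\prob_p(F)-\prob_{\mathcal F'}(F\cap\bigcup\mathcal N)}
{1-\prob_{\mathcal F'}(\bigcup\mathcal N)} .
\end{equation}
Since $d\rho\to0$, induction on $|\mathcal F|$ gives
$\prob_{\mathcal F}(F)\le2\prob_p(F)$. Insert this into (\ref{equ:lll}). If $F$
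is an intersection of $t\le2$ distinct bad events outside $\mathcal F$, we get
$\prob_{\mathcal F}(F)=\prob_p(F)+O(d\rho^{t+1})$. Now insert both estimates
into (\ref{equ:lll}) and apply the Bonferroni inequalities. For a bad event
$E\notin\mathcal F$ this yields
\begin{align*}
\prob_{\mathcal F}(E)&=
\frac{\prob_p(E)-\sum_{E'\in\mathcal N}\prob_p(E\cap E')+O(d^2\rho^3)}
{1-\sum_{E'\in\mathcal N}\prob_p(E')+O(d^2\rho^2)}\\
&=\prob_p(E)-\sum_{E'\in\mathcal F}\Cov(E,E')+O(d^2\rho^3).
\end{align*}
Order the bad events and apply the chain rule. We find
\[
\ln\prob_p(\mathcal M(G))=-\sum_E\prob_p(E)+\sum_{i<i'}\Cov(A_i,A_{i'})
+O\bigl(n\eps^2+n\dl^{O(1)}\rho^3\bigr).
\]
By (\ref{equ:phi}), this is (\ref{equ:expansion}).

\step{Step 4: Arbitrary matrices.} Put
$\Lambda_R(p)=-R\eps-\frac14R^2\bar p\theta\kappa$. We show that every $G$ with
$L'\le\dl$ satisfies
\begin{equation}\label{equ:zbound}
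\tfrac1m\ln Z(G)\le R\ln2+\Lambda_R(p)+o(\kappa).
\end{equation}

First detach, by Step~1, each row whose weight is not $\dl$. The difference
$\eps_j-\eps_{j+1}$ equals $\theta t_j/2$ for even $j$ and $0$ for odd $j$.
Since $t_{j+2}\le B^2t_j$, it follows that
\[
\eps_j-\eps\ge\tfrac18\theta\tau\bigl[(1+B^2)(\dl-j)+(1-B^2)|\dl-j|\bigr]
\qquad(j\ge0).
\]
The terms $\dl-j$ have a nonnegative sum over these rows, and
$\dl^2\phi_1=o(\tau)$. On average, each of these rows therefore contributes at
most $\ln2-\eps-\dl^2\phi_1$ to $\ln Z$.

Next detach pairs of rows with overlap above $J$, until there is no such pair.
Each pair has $Z\le4(1-\eps)^2(1-\phi_J)$. By Step~2 its rows also contribute at
most $\ln2-\eps-\dl^2\phi_1$ each.

Suppose that $n'$ rows remain. Cut each of their columns of weight above $\dl^4$
into disjoint pieces with weights in $[\dl^3,\dl^4]$. The result is tame. A
column of weight $k$ contributes $\binom k2$ to the total overlap, and
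\[
\binom k2\ge(R\dl-\tfrac12)k-\tfrac12R^2\dl^2 .
\]
For the pieces, this holds even without the last term. There are at most $m$
uncut columns, so
\[
\sum_{i<i'}o_{ii'}\ge(R\dl-\tfrac12)\dl n'-\tfrac12R^2\dl^2m
\ge\tfrac12R^2\dl^2m-\dl^2(n-n')-\tfrac12\dl m .
\]
Apply (\ref{equ:leader}), (\ref{equ:expansion}), and
$\phi_j\ge(1-o(1))j\phi_1$ to the tame part. The term $\dl^2(n-n')$ is paid for
by the detached rows. Since
$\frac12\dl^2\phi_1=\frac14\bar p\theta\kappa$ by (\ref{equ:phione}), we obtain
(\ref{equ:zbound}). If $G$ itself is tame, nothing is detached or cut, and the
same calculation shows
\begin{equation}\label{equ:mbound}
\tfrac1m\ln\prob_p(\mathcal M(G))\le\Lambda_R(p)+o(\kappa).
\end{equation}

\step{Step 5: Choice of $p$.} From now on $\eps$ and $\kappa$ are evaluated at
$D$. Define
\[
\Delta=RD\bar D\,\eps_\dl'(D),\qquad
\Sigma_R(x)=-R\,\eps_\dl(x)-\tfrac14R^2\bar D\kappa .
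\]
Within distance $O(\sqrt\eps)$ of $D$, the derivative $\eps_\dl'$ varies only by
a factor $1+o(1)$. For $x$ and $p$ in this range, expanding $\KL$ to second
order and $\eps_\dl$ to first order gives
\begin{equation}\label{equ:taylor}
\KL(x\|p)+\Lambda_R(p)=\Sigma_R(x)+\frac{(p-x-\Delta)^2}{2D\bar D}
+o\bigl(\kappa+(p-x)^2\bigr).
\end{equation}
Take $x=D$ and $p=D+\Delta$. Then (\ref{equ:jensen}) and (\ref{equ:zbound})
yield
\[
(R-R_0)\ln2\ge R\eps+\tfrac14R^2\bar D\kappa-o(\kappa).
\]
As $R\ge R_0$, part (a) follows. \hfill$\blacksquare$

\medskip
{\em Proof of Theorem~\ref{the:overlaps}(b).}
We may assume $\eta<\frac12$. Constants below, including those in $O(\cdot)$,
depend on $D$ but not on $\eta$. Take $m=2^{\dl^3}$ and
$n=\lceil m\hat R_\dl(D)\rceil$. Factors polynomial in $m$ are
$e^{o(m\kappa)}$, so we may treat $Dm$ as an integer. The choice of $n$ gives
\begin{equation}\label{equ:rate}
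2^{mh(D)}e^{m\Sigma_R(D)}=2^{m-n}e^{o(m\kappa)}.
\end{equation}

\step{Step 1: The ensemble.} Let $n_2=\lfloor\eta n\rfloor$ and $n_1=n-n_2$.
Fix a power of two $r\ge16/R_0$. There are bipartite graphs with $m$ left nodes
of degree $8$ and with right degree $r$ in which every set of $j$ left nodes, up
to a constant fraction of $m$, has at least $5j$ neighbors
\cite[Chapter~8]{RU}. At least $2j$ of these are joined to the set by a single
edge. After adding zero rows, we get a constant $c_0$ and an $n_1\times m$
matrix $G_0$ with row and column weights at most $c_0$, such that
$|G_0u|\ge2|u|$ whenever $|u|\le m/c_0$.

Complete each row of $G_0$ to a list of $\dl$ positions by adding independent
uniform positions. Adding up the corresponding unit vectors gives the rows of
$G_1$. Form $n_2$ further rows $G_2$ from $\dl$ uniform positions each, and let
$G$ consist of $G_1$ and $G_2$. With probability at least $e^{-2\dl^2}$ no list
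contains a position twice, so that $L(x)=x^\dl$. We may therefore assume this
together with a bounded number of events that fail with probability
$O(m^{-1/2})$. The following four are of that kind, for a constant $\delta>0$.
\begin{itemize}
\item[(P1)] The column weights satisfy $k_a\le\dl^4$ and
$\sum_ak_a^2\le(1+o(1))R^2\dl^2m$.
\item[(P2)] All overlaps are at most $c_0+2$, and only $O(m)$ of them exceed
$1$.
\item[(P3)] If $|w|\le m/\dl^2$, then $|wG|\ge0.8\,\dl|w|$.
\item[(P4)] If $u\ne0$ and $G_1u=0$, then $\delta m\le|u|\le(1-\delta)m$.
\end{itemize}

The first part of (P1) follows from the Chernoff bound. For the second, apply
Chebyshev's inequality to the number of coinciding pairs of random positions.
It is a sum of pairwise independent indicators, with mean at most
$\frac12R^2\dl^2m$.

For (P2) and (P3), expose the random positions of $t$ given rows one at a time.
Call a position a {\em repeat} if these rows already use it. There are at least
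$j$ repeats with probability at most $\binom{\dl t}j(\dl t/m)^j$. For $j=2,3$,
the expected number of pairs of rows with at least $j$ repeats is thus at most
$\dl^{O(1)}m^{2-j}$. Since only $O(m)$ pairs overlap in $G_0$, this gives (P2).
If $t$ rows have fewer than $\dl t/20$ repeats, their sum has weight at least
$(\dl-c_0)t-\dl t/10\ge0.8\,\dl t$. So (P3) fails with probability at most
\[
\sum_{1\le t\le m/\dl^2}
\Bigl[\frac{em}t\,2^\dl\Bigl(\frac{\dl t}m\Bigr)^{\dl/20}\Bigr]^t
\le\sum_{1\le t\le m/\dl^2}\Bigl(\frac tm\Bigr)^{\dl t/80}\le\frac1m .
\]

For (P4), let $j=\min\{|u|,m-|u|\}$. If $m/\dl^3\le j\le\delta m$, each row is
orthogonal to $u$ with probability at most
$\frac12(1+e^{-\dl j/m})\le e^{-\min\{1,\dl j/m\}/4}$. The $n_1$-th power of
this outweighs the $2(em/j)^j$ choices of $u$ when $\delta$ is small. If
$|u|=j<m/\dl^3$, then $2j$ specified rows need a random position in the support
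of $u$. The union bound gives $\sum_j(e\dl^2j/m)^j=O(\dl^2/m)$. If
$m-|u|=j<m/\dl^3$, then every row needs a position outside the support of $u$,
because $\dl$ is odd. For at least $n_1/2$ rows it must be a random position,
and the union bound gives $2^m\dl^{-n_1}$.

\step{Step 2: Many locally optimal words.} Let $\mathcal L\subseteq\mathcal
M(G)$ be the set of words improved by no $wG$ with $1\le|w|\le m/\dl^2$. Let $T$
consist of its words of weight $Dm$. We show that
\begin{equation}\label{equ:tsize}
|T|=2^{m-n}e^{O(\eta\kappa m)} .
\end{equation}

Let $p=D+O(\sqrt\eps)$. By (P1) and (P2), $G$ is tame. Harris' inequality and
(\ref{equ:phi}) give $\phi_j\le B^{2\dl-2j}=O(\kappa/\dl)$ for $j\le c_0+2$.
Thus $\sum\phi_{o_{ii'}}\le\frac12R^2\dl^2m\phi_1+o(m\kappa)$, and by
(\ref{equ:expansion}) equality holds in (\ref{equ:mbound}).

Join two rows if they overlap. If the sum of a set of rows improves $z$, then so
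does the sum over one of its connected components. There are at most
$n(e\dl^5)^t$ connected sets of $t$ rows. By (P3) and Harris' inequality,
\[
\prob_p(\mathcal L)\ge\prob_p(\mathcal M(G))
\exp\Bigl(-2n\sum_{t\ge3}(e\dl^5B^{0.8\dl})^t\Bigr)
=e^{m\Lambda_R(p)+o(m\kappa)} .
\]

Let $f(x)$ be the fraction of the words of weight $xm$ that lie in $\mathcal L$.
It is nonincreasing in $x$, because $\mathcal L$ is closed downwards. The
probability of weight $xm$ is $e^{-m\KL(x\|p)}$ up to a factor $m+1$. So
(\ref{equ:mbound}) and (\ref{equ:taylor}), with $p=x+\Delta$, give
\begin{equation}\label{equ:fupper}
\tfrac1m\ln f(x)\le\Sigma_R(x)+o(\kappa)\qquad\text{for }x=D+O(\sqrt\eps).
\end{equation}
Now take $p=D+(1+\eta)\Delta$, and let $xm$ be the weight that contributes most
to $\prob_p(\mathcal L)$. Then
\[
\tfrac1m\ln f(x)\ge\KL(x\|p)+\Lambda_R(p)-o(\kappa).
\]
Since $f\le1$, this forces $x=D+O(\sqrt\eps)$. Comparison with
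(\ref{equ:taylor}) and (\ref{equ:fupper}) then gives
$p-x-\Delta=o(\sqrt\kappa)$, that is, $x=D+(\eta+o(1))\Delta>D$. Hence
\[
\tfrac1m\ln f(D)\ge\tfrac1m\ln f(x)\ge\Sigma_R(x)-o(\kappa)
\ge\Sigma_R(D)-O(\eta\kappa).
\]
Together with (\ref{equ:rate}) and (\ref{equ:fupper}), this proves
(\ref{equ:tsize}).

\step{Step 3: Few collisions.} Let $Q$ be the number of triples $(z,z',w)$ with
$z,z'\in T$ and $z+z'=wG$. We show that $G$ can be chosen so that, in addition,
\begin{equation}\label{equ:q}
Q\le2^{m-n}e^{O(\eta\kappa m)} .
\end{equation}
The word $w=0$ contributes $|T|$. There is no triple with $1\le|w|\le m/\dl^2$,
since $wG$ would improve $z$ or $z'$. For the other triples we bound the
expected number and then use Markov's inequality, at the cost of a factor $m$.

The word $wG$ is a fixed word plus at least $\dl|w|/2$ random unit vectors.
Replace their number by a Poisson variable with the same mean, which takes the
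original value with probability at least $1/m$. This shows that the law of $wG$
is at most $m$ times a product law in which each coordinate takes each value
with probability at least $\frac12(1-e^{-\dl|w|/m})$.

(i) Let $m/\dl^2<|w|\le\gamma m$, where $\gamma$ is a small constant. For a
given word $c$, at most $2^{mh(D)}B^{|c|}$ words $z$ satisfy $|z|=|z+c|=Dm$.
Moreover,
\[
\E B^{|wG|}\le m\,e^{-(1-B)\min\{m,\dl|w|\}/4}.
\]
There are at most $(em/t)^t$ words $w$ of weight $t$. The expected number of
these triples is therefore at most $2^{mh(D)}e^{-\Omega(m/\dl)}$. This is less
than $2^{m-n}$, because $2^{mh(D)}=2^{m-n}e^{O(\eps m)}$.

(ii) Let $|w|>\gamma m$, and write $w=(w_1,w_2)$ according to $G_1$ and $G_2$.
Call a triple {\em typical} if $|w_2|\ge n_2/4$ and the number of common ones of
$z$ and $z'$ is within $m/\dl$ of $D^2m$. By Hoeffding's inequality, there are
at most $2^{2mh(D)+n}e^{-m/\dl^2}$ atypical triples with $|z|=|z'|=Dm$. Each
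satisfies $z+z'=wG$ with probability at most $m2^{-m}\exp(me^{-\gamma\dl})$.
Their expected contribution is again less than $2^{m-n}$.

(iii) It remains to count typical triples. Condition on a tame $G_1$ that
satisfies (P4), and let $C_1$ be its row space. Both $z$ and $z'$ must lie in
$\mathcal M(G_1)$. By the proof of (\ref{equ:fupper}), applied to $G_1$, each
has at most
\[
2^{mh(D)}e^{m\Sigma_{n_1/m}(D)+o(m\kappa)}
\]
possible values. Fix a typical pair $z,z'$. Call a list of $\dl$ positions
{\em harmless} if fewer than half of them lie in the support of $z$, and
likewise for $z'$. For $z,z'\in T$, all lists of $G_2$ must be harmless. The
joint type of $(z,z')$ is within a factor $1+O(1/\dl)$ of the product type. A
random list therefore fails for both words with probability $O(\eps^2)$, and it
is harmless with probability $1-2\eps+O(\eps^2)$.

Conditioned on being harmless, the rows $g$ of $G_2$ are still independent. By
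(P4), every nonzero $u\in C_1^\perp$ satisfies, under this conditioning,
\[
|\E(-1)^{g\cdot u}|\le\frac{(1-2\delta)^\dl+2\eps}{1-2\eps}\le e^{-c_1\dl}
\]
for a constant $c_1>0$. By Fourier inversion on $\GF^m/C_1$, the word $w_2G_2$
lies in $z+z'+C_1$ with probability at most $|C_1|2^{-m}+e^{-c_1\dl n_2/4}$. For
large $\dl$ this is at most $2|C_1|2^{-m}$. In that event there are
$2^{n_1}/|C_1|$ choices of $w_1$. Summing over $w_2$, $z$, and $z'$, we bound
the expected number of typical triples by
\[
2^{2mh(D)+n-m+1}
\exp\bigl(2m\Sigma_{n_1/m}(D)-2n_2\eps+o(m\kappa)\bigr).
\]
Now $m\Sigma_{n_1/m}(D)-n_2\eps=m\Sigma_R(D)+O(\eta\kappa m)$, so
(\ref{equ:q}) follows from (\ref{equ:rate}).

\step{Step 4: Covering.} Apply the Cauchy--Schwarz inequality to the map
$(z,w)\mapsto z+wG$ on $T\times\GF^n$. By (\ref{equ:tsize}) and (\ref{equ:q}),
its image has size at least $2^n|T|^2/Q\ge2^me^{-O(\eta\kappa m)}$. All words in
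the image are within distance $Dm$ of the code.

We enlarge this set using the spectrum of the coset graph, cf.\ \cite{FT}. Let
$U$ be any union of cosets of $C_1$, of density $\mu$. The Fourier transform of
its indicator is supported on $C_1^\perp$. For a uniform word $s$ and a uniform
unit vector $e_a$, (P4) gives
\[
\prob\{s\in U,\ s+e_a\notin U\}
=\sum_u\frac{2|u|}m\,\widehat{1_U}(u)^2\ge2\delta\mu(1-\mu).
\]
Adding all neighbors to $U$ thus raises its density by at least
$2\delta\mu(1-\mu)$. Starting from the image above, we reach density $\frac12$
after $O(\eta\kappa m)$ such steps. From then on the complement shrinks
geometrically. The distortion is therefore at most $D+O(\eta\kappa)$.

All estimates are locally uniform in $D$. We may thus run the construction at
$D-C\eta\kappa$ for a large constant $C$. This gives distortion at most $D$ at
rate $\hat R_\dl(D)+O(\eta\kappa)$. Since $\eta$ was arbitrary, part (b)
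follows. \hfill$\blacksquare$

\section{Bound Via Symmetrization}\label{sec:sym}
When $R\to0$ with bounded check degree, $\eps_\dl(D)$ is no longer small, and
the expansion of the previous section does not apply. The answer is instead
given by a spin glass.

Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(1)=1$, and put
$k=\xi'(1)$. Let $H_N$ be the centered Gaussian process on $\{\pm1\}^N$ with
covariance $N\xi(\sigma\cdot\sigma'/N)$. The Parisi formula states that
\begin{equation}\label{equ:parisi}
e(\xi):=\lim_{N\to\infty}\frac1N\E\max_\sigma H_N(\sigma)
=\inf_\zeta\Bigl\{\Psi_\zeta(0,0)-\frac12\int_0^k\zeta(s)\,d\xi^*(s)\Bigr\}.
\end{equation}
Here $\xi^*(s)=\max_{0\le q\le1}(qs-\xi(q))$, the infimum runs over nonnegative
nondecreasing step functions on $[0,k]$, and $\Psi_\zeta(s,x)$ solves
\[
\partial_s\Psi+\tfrac12\bigl(\partial_x^2\Psi+\zeta(s)(\partial_x\Psi)^2\bigr)=0,
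\qquad\Psi(k,x)=|x| .
\]
This is Panchenko's theorem \cite{Pa}, which allows odd and linear terms in
$\xi$, written in the variable $s=\xi'(q)$. On $[0,\xi'(0))$ the best choice is
$\zeta=0$. The passage to zero temperature uses only
$0\le\beta^{-1}\ln(2\cosh\beta x)-|x|\le\beta^{-1}\ln2$; see also \cite{AC}. For
$k=j+\alpha$, with $j$ an integer and $0\le\alpha<1$, define
\[
\xi_k(q)=(1-\alpha)q^j+\alpha q^{j+1},\qquad\Par(k)=e(\xi_k).
\]

\begin{theorem}[Bound Via Symmetrization]\label{the:sym}
(a) Every LDGM code of rate $R\in(0,1]$ and average generator degree $L'$, of
any blocklength and with any encoder, has distortion
\[
D\ge\tfrac12-\tfrac12\Par(RL')\sqrt R-\tfrac34R^{5/6}.
\]
(b) For every integer $\dl\ge1$ and every rational $R\in(0,1]$, some LDGM code
of rate $R$ with $L(x)=x^\dl$ has distortion
\[
D\le\tfrac12-\tfrac12\Par(R\dl)\sqrt R+2R^{5/6}.
\]
\end{theorem}

Discussion: Let $g$ be standard Gaussian. The choice $\zeta\equiv y$ in
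(\ref{equ:parisi}) gives
$\Par(k)\le\frac y2+\frac1y\ln(2\prob\{g\le y\sqrt k\})$. With $y=\sqrt{2\ln2}$
we see that $\Par(k)<\sqrt{2\ln2}$ for every $k$. For a fixed average check
degree $k>0$ and $D\to\frac12$, the rate must therefore exceed $1-h(D)$ by a
factor of at least $2\ln2/\Par(k)^2-o(1)$, and this factor is best possible. For
$k\ge1$, Theorem~\ref{the:ku} gives only the factor $1+o(1)$.

\begin{example}[Average Check Degree Two]
Numerically $\Par(2)\approx1.079$ \cite{MH}, whereas
$\sqrt{2\ln2}\approx1.177$. As $D\to\frac12$, the best codes of average check
degree two need about $19\%$ more rate than Shannon's bound.
\end{example}

{\em Proof of Theorem~\ref{the:sym}(a).}
Put $\sigma_i=(-1)^{w_i}$, $\sigma_I=\prod_{i\in I}\sigma_i$, and
$y_a=(-1)^{S_a}$. Let $I_a$ be the support of column $a$. For the best encoder,
\begin{equation}\label{equ:ground}
m(1-2D)=\E\max_\sigma\sum_ay_a\sigma_{I_a}.
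\end{equation}

\step{Step 1: Gaussian source symbols.} We replace the $y_a$ one at a time, as
in proofs of universality \cite{CH}. Let $\langle\cdot\rangle$ be the average
under any probability measure on $\{\pm1\}^n$. For a $\pm1$-valued function
$\chi$ and a symmetric random variable $X$,
\begin{equation}\label{equ:one}
\E\ln\langle e^{X\chi}\rangle=\tfrac12\E\ln(1-v+v\cosh^2X),
\qquad v=1-\langle\chi\rangle^2 .
\end{equation}
The logarithm on the right is a convex nondecreasing function of $\ln\cosh X$.
Take $b=R^{1/6}$ and $\beta=b\sqrt{1-b^2/2}$. Since
$x^2/2-x^4/12\le\ln\cosh x\le x^2/2$, we have
$\E\ln\cosh(bg)\ge\ln\cosh\beta$. By Jensen's inequality, replacing
$X=\beta y_a$ by $X=bg_a$, with $g_a$ standard Gaussian, does not decrease
(\ref{equ:one}). Doing so for every $a$ gives
\begin{equation}\label{equ:gauss}
\beta m(1-2D)\le\E\ln\sum_\sigma\exp\Bigl(b\sum_ag_a\sigma_{I_a}\Bigr)=:F .
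\end{equation}

\step{Step 2: Concavity.} For independent standard Gaussians $g_I$, the function
\[
\Phi(\mathbf v)=\E\ln\sum_{\sigma\in\{\pm1\}^N}
\exp\Bigl(\sum_{I\subseteq[N]}\sqrt{v_I}\,g_I\sigma_I\Bigr)
\]
is concave on $\mathbf v\ge0$. This is a case of
\cite[Proposition~5.5]{CHI}. For completeness we recall a short argument, cf.\
\cite[Section~4]{EA}. By continuity we may assume that all $v_I>0$. Let $\mu$ be
the Gibbs measure. Along the line $v_I(1+ta_I)$, Gaussian integration by parts
shows that the second derivative at $t=0$ equals
\[
\frac18\sum_{\sigma,\sigma'}\E\Bigl[\mu(\sigma)\mu(\sigma')
\Bigl(\bigl(\textstyle\sum_Ic_Ig_I\bigr)^2-\sum_Ic_I^2\Bigr)\Bigr],
\qquad c_I=a_I\sqrt{v_I}(\sigma_I-\sigma'_I).
\]
The weight $\mu(\sigma)\mu(\sigma')$ is log-concave in $(g_I)$. It is invariant
under $g_I\mapsto\sigma_I\sigma'_Ig_I$, which reverses the sign of
$\sum c_Ig_I$. Under the weighted Gaussian law this sum thus has mean zero, and
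its variance is at most $\sum c_I^2$ by the Brascamp--Lieb inequality \cite{BL}.
Every term is therefore nonpositive.

\step{Step 3: Symmetrization.} Take $K$ disjoint copies of the system in
(\ref{equ:gauss}), on $N=Kn$ spins. Its variance vector $\mathbf v$ has
$\Phi(\mathbf v)=KF$. Let $\bar{\mathbf v}$ be the average of $\mathbf v$ over
all permutations of the spins. By concavity, $KF\le\Phi(\bar{\mathbf v})$.

Put $\xi(q)=\frac1m\sum_aq^{|I_a|}$, so that $\xi'(1)=RL'=:k$. Drawing $|I_a|$
spins with or without replacement gives laws at distance $O(1/K)$. The process
with variances $\bar{\mathbf v}$ hence has covariance
$b^2Km\,\xi(\sigma\cdot\sigma'/N)+O(1)$, uniformly as $K\to\infty$. By Gaussian
interpolation, a uniform change of $O(1)$ in the covariance changes
$\E\ln\sum\exp$ by $O(1)$. Thus
$KF\le N\ln2+bR^{-1/2}\,\E\max H_N+O(1)$. Letting $K\to\infty$ and using
(\ref{equ:gauss}), we get
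\begin{equation}\label{equ:almost}
1-2D\le\bigl(R\ln2+b\sqrt R\,e(\xi)\bigr)/\beta .
\end{equation}

\step{Step 4: The best check degrees.} For $q\in[0,1]$ the sequence $q^j$ is
convex in $j$, so $\xi\ge\xi_k$ on $[0,1]$. Hence $\xi^*\le\xi_k^*$, and both
equal $k-1$ at $s=k$. Each $\zeta$ is a nonnegative combination of indicators of
intervals ending at $k$, so $\int\zeta\,d\xi^*\ge\int\zeta\,d\xi_k^*$. By
(\ref{equ:parisi}), $e(\xi)\le\Par(k)$.

Finally, $b/\beta\le1+(\sqrt2-1)b^2\le\sqrt2$. So (\ref{equ:almost}) gives
\[
1-2D\le\Par(k)\sqrt R+\bigl[(\sqrt2-1)\sqrt{2\ln2}+\sqrt2\ln2\bigr]R^{5/6},
\]
and the bracket is less than $\frac32$. \hfill$\blacksquare$

\medskip
{\em Proof of Theorem~\ref{the:sym}(b).}
For random codes of fixed check degree, the leading term is due to \cite{Sen}. We
give a direct argument that yields a uniform error and exact generator degrees.

Let $k=R\dl$, $\beta=R^{1/6}$, $\delta=R^{1/3}$, and
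$m_1=\lfloor(1-\delta)m\rfloor$, and let $m\to\infty$ with $n=Rm$ an integer.
Each of the first $m_1$ checks independently picks a degree according to the
coefficients of $\xi_k$. It then picks that many generators uniformly with
replacement. Let $\chi_a(\sigma)$ be the product of the spins picked by check
$a$, so that $\E\chi_a(\sigma)\chi_a(\sigma')=\xi_k(\sigma\cdot\sigma'/n)$. Let
$Y=H_n/\sqrt n$ be the Gaussian process with this covariance.

For any average $\langle\cdot\rangle$, put $\bar v=1-\E\langle\chi_a\rangle^2$.
The right side of (\ref{equ:one}) is concave in $v$, so
\[
\E\ln\langle e^{\beta y_a\chi_a}\rangle\ge\bar v\ln\cosh\beta .
\]
The variance $V(\sigma)$ of $Y(\sigma)-\langle Y\rangle$ lies in $[0,4]$, and
$\langle V\rangle=\bar v$. By Jensen's inequality and convexity,
\[
\E\ln\langle e^{bY}\rangle\le\ln\langle e^{b^2V/2}\rangle
\le\tfrac14\bar v\,(e^{2b^2}-1).
\]
Now define $b>0$ by $e^{2b^2}=1+4\ln\cosh\beta$. Then
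$1-\frac76\beta^2\le b/\beta\le1$. Replacing each $\beta y_a\chi_a$ in turn by
an independent copy of $bY$, we obtain
\[
n\ln2+\beta\,\E\max_\sigma\sum_{a\le m_1}y_a\chi_a(\sigma)
\ge b\sqrt{m_1}\,\E\max_\sigma Y(\sigma).
\]
Since $\frac b\beta\sqrt{1-\delta}\ge1-\frac{13}6R^{1/3}$, it follows that
\begin{equation}\label{equ:random}
\frac1m\E\max_\sigma\sum_{a\le m_1}y_a\chi_a(\sigma)\ge\Par(k)\sqrt R
-\Bigl(\frac{13}6\sqrt{2\ln2}+\ln2\Bigr)R^{5/6}-o(1).
\end{equation}

It remains to repair the degrees. The number $X$ of checks that pick a given
generator is binomial with mean at most $(1-\delta)\dl$. As
$(1-\delta)e^\delta\le1$,
\[
\E(X-\dl)_+\le\frac{\E e^{\delta(X-\dl)}}{e\delta}\le\frac1{e\delta}.
\]
We can therefore make all generator degrees at most $\dl$ by emptying $M$
checks, chosen without reference to the source, where $\E M\le n/(e\delta)$. By
the maximal inequality for $2^n$ subgaussian sums, this lowers the left side of
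(\ref{equ:random}) by at most
\[
\tfrac1m\E\sqrt{2nM\ln2}\le\sqrt{2\ln2/e}\;R^{5/6}.
\]
For large $m$ at least $\dl$ checks are empty. Use them to raise every generator
degree to exactly $\dl$. Their source symbols are centered and independent of
the others, so the expected maximum does not decrease.

The constants in front of $R^{5/6}$ add up to less than $3.96$. By
(\ref{equ:ground}), some code of large blocklength has
$1-2D\ge\Par(k)\sqrt R-4R^{5/6}$. \hfill$\blacksquare$

\section{Discussion and Open Questions}\label{sec:open}
Kudekar and Urbanke suggested that codes with $L(x)=x^\dl$ might obey the
Gallager-type bound
\[
R\ge\frac{1-h(D)}{1-\mathsf H_\dl(D)},
\]
where $\mathsf H_\dl(D)$ is the equivocation, in bits, of the repetition code of
length $\dl$ at crossover probability $D$. Since $h(x)\ge2x$ on $[0,\frac12]$,
we have $\mathsf H_\dl(D)\ge2\eps_\dl(D)$. The suggested bound would thus force
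an excess rate of at least $2R_0\eps_\dl(D)$. Theorem~\ref{the:overlaps}(b)
achieves $(1/\ln2+o(1))R_0\eps_\dl(D)$, and $1/\ln2<2$. For every
$D\in(0,\frac12)$, the conjecture therefore fails for all sufficiently large odd
$\dl$.

Both of our theorems are tight only in a limit. Theorem~\ref{the:overlaps} gives
no explicit threshold for $\dl$, and it does not treat even degrees.
Theorem~\ref{the:sym}(a) holds at every rate, but because of its error term it
improves on Shannon's bound only when $R$ is small in terms of the average check
degree. Neither theorem identifies the best code of a small degree, such as
$\dl=3$, at a moderate rate. It would also be interesting to know the true order
of the error in Theorem~\ref{the:sym}, and whether part (a) remains valid when
the checks are arbitrary Boolean functions.

\end{document}
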